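# VARIABLE TRANSFORMATION FOR INSEPARABLE CONSTRAINTS: A NEARLY OPTIMAL DIMENSION-FREE RATE FOR LIPSCHITZ CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Parallel variable distribution (PVD) replaces an optimization problem by subproblems in a fraction of its variables. For general convex constraints that couple the blocks, the classical theory also needs exact or approximate projections onto the whole feasible set. We show that random transformations of the variables make these projections unnecessary and give a faster rate than any dimension-free subgradient method. A convex program with Lipschitz data and a known Slater point is solved to accuracy $\varepsilon$, with high probability, by $\varepsilon^{-1-o(1)}$ penalized subproblems in any fixed fraction of the variables. The bound holds in every dimension and assumes no smoothness or separability. Subproblems are solved exactly and return multipliers. For Lipschitz convex minimization in polynomially large dimension, we prove that convex subproblems in half of the variables require $\Omega(\varepsilon^{-1})$ synchronizations, and that PVD with fixed blocks requires $\Omega(\varepsilon^{-2})$. For weakly convex Lipschitz data satisfying a uniform constraint qualification, $\varepsilon^{-3-o(1)}$ subproblems give a point near an $\varepsilon$-KKT point.

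**Key words.** Parallel optimization, variable transformation, constrained optimization, random subspaces, oracle complexity.

**AMS subject classifications.** 90C25, 90C30, 90C60.

## 1 Introduction and Motivation

The subject of this paper is the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1.1}$$

where $f,c:\Re^n\to\Re$ are Lipschitz. The function $c$ may be the supremum of any number of constraints, each involving all the variables. We ask how many problems in $d$ variables must be solved in order to solve (1.1), when $p:=n/d$ is fixed.

In the PVD method of Ferris and Mangasarian [7], each processor optimizes its own block of variables and moves the other blocks along prescribed directions. With inseparable constraints the method can stop at a nonoptimal point. Solodov [18] restored convergence for convex feasible sets by using projected gradient directions. Sagastizábal and Solodov [17] showed that approximate projections suffice, and treated nonconvex constraints in the separable case.

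Three matters are left open in [17]. The projection is itself a problem in all $n$ variables. Constraints that are both nonconvex and inseparable are not covered. Finally, Fukushima's more general variable transformations [8] did not appear to extend to constrained problems. We show that transformations do extend, that they remove the projection, and that they are provably more powerful than distribution of fixed blocks.

### 1.1 General Framework

We work with the exact penalty function $\theta:=f+\sigma c^+$. A *subproblem* is specified by $a\in\Re^n$, an $n\times d$ matrix $S$ and $L>0$:

$$(P)\qquad \min_{b\in\Re^d}\ \theta(a+Sb)+\frac L2|b|^2 .$$

The processor returns the point $q=a+Sb$ given by the solution, the value $\theta(q)$, and some $g\in\partial\theta(q)$ with $Lb+S^\top g=0$. For finitely many smooth constraints, $g$ is the gradient of the Lagrangian at $q$, formed with the multipliers of $(P)$. The choice $S=0$ is a subgradient evaluation. We count subproblems, not arithmetic operations.

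Let $\theta$ be convex and $G$-Lipschitz, let $X$ be a ball of radius $R$, and set $K:=GR/\varepsilon$. Our main result, Theorem 3.1, is that for fixed $p$ a randomized method minimizes $\theta$ over $X$ to accuracy $\varepsilon$ with

$$K\exp\big(O(\log^{2/3}K)\big) \tag{1.2}$$

subproblems in total, whatever $n$ is. Corollary 3.1 converts the output into a feasible point of (1.1), given a Slater point. Section 4 treats weakly convex constraints. Section 5 shows that for $p\ge2$ no dimension-free bound can have a smaller exponent of $K$, and that the exponent for PVD with fixed blocks cannot be below 2.

For comparison, methods that only evaluate subgradients need order $K^2$ steps in high dimension [13], even with polynomially many evaluations in parallel [12, 2]. Randomized smoothing needs $O(n^{1/4}K)$ parallel rounds [6]. Nesterov's $O(1/\varepsilon)$ rate [14] requires an explicit max-representation whose smoothed version can be evaluated. The random-section method of [16] requires a smooth, strongly convex feasible set and can stall at corners. Sketching guarantees such as [15] require a cone at the solution to have small Gaussian width. Bound (1.2) needs no such assumption.

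The proof has three parts.

1. The Moreau envelope of $\theta$ can be evaluated accurately from logarithmically many subproblems wherever its average curvature is small. We call such points *flat*. A random perturbation of any point is flat, except with exponentially small probability.
2. Fresh perturbations would add noise, which an accelerated method accumulates. We therefore fix $m$ perturbations once. At every point, only $s\ll m$ of them fail to give a flat point.
3. We construct a smooth convex function that equals the envelope at sufficiently flat points and is built from averages over perturbations elsewhere. To evaluate it, only the failed perturbations need recursive treatment. At depth $k$ the work grows roughly like $s^k$, while the error falls like $(s/m)^k$.

The iteration in the first part is the iterative Hessian sketch of Pilanci and Wainwright [15] applied to a dual problem; see also [19, 9]. The third part is the main new device. It resembles the sup-convolution of Lasry and Lions [10], except that the maximum is taken over radii of averaging rather than over displacements.

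We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C,C_0,C_1,C_2$ for absolute constants. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The difference of two convex $L$-smooth functions is $L$-smooth, and

$$h\ge0\text{ and }h\text{ is }L\text{-smooth}\ \Longrightarrow\ |\nabla h|^2\le2Lh\ \text{ and }\ \sqrt h\text{ is }\sqrt{L/2}\text{-Lipschitz}. \tag{1.3}$$

A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$, and exceeds its mean by $u\lambda$ with probability at most $e^{-u^2/2}$ [1]. Throughout, $\xi$ and $\xi'$ are independent centered Gaussian vectors in $\Re^n$ with covariance $\mathrm{Id}/n$.

## 2 Proximal Points from Small Subproblems

In this section $\theta$ is convex and 1-Lipschitz on $\Re^n$. Its Moreau envelope

$$M(y):=\min_q\Big\{\theta(q)+\frac L2|y-q|^2\Big\}$$

is convex, 1-Lipschitz and $L$-smooth, and $\theta-1/(2L)\le M\le\theta$. Define

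$$D(y,r):=\mathbb E\,M(y+r\xi)-M(y).$$

This function is nondecreasing in $r\ge0$ and 2-Lipschitz in $y$, and $0\le D(y,r)\le\min\{r,Lr^2/2\}$. We say that $y$ is *$\kappa$-flat above $\rho$* if

$$D(y,r)\le\kappa r^2\quad\text{for all }r\ge\rho .$$

Fix a resolution $0<\rho_*\le1/(2L)$ and let $J:=\lfloor\log_2(1/(L\rho_*))\rfloor$.

**Algorithm 2.1** *Given $y$, set $g^0:=0$. For $j=0,\dots,J-1$ perform two steps.*

**Transformation.** *Draw $S$ with independent $N(0,1/d)$ entries. If $\|S\|>4\sqrt p$, replace it by $0$.*

**Subproblem.** *Solve $(P)$ with $a:=y+(SS^\top-\mathrm{Id})g^j/L$, obtaining $(q^{j+1},g^{j+1})$.*

*With $(q,g):=(q^J,g^J)$, return the number $U(y)$ and the affine function $\ell_y$ given by*

$$U(y):=\theta(q)+\frac L2|y-q|^2,\qquad \ell_y(x):=\theta(q)+\langle g,x-q\rangle-\frac{|g|^2}{2L}.$$
∎

We always have $\ell_y\le M$ on $\Re^n$ and $M(y)\le U(y)$. The optimality condition of $(P)$ gives

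$$L(y-q^{j+1})-g^{j+1}=(SS^\top-\mathrm{Id})(g^{j+1}-g^j). \tag{2.1}$$

Since $\|SS^\top-\mathrm{Id}\|\le16p$, every $q^j$ lies within $33p/L$ of $y$, and

$$U(y)-\ell_y(y)=\frac{|L(y-q)-g|^2}{2L}\le\frac{128p^2}{L}|g^J-g^{J-1}|^2\le\frac{512p^2}{L}. \tag{2.2}$$

At flat points the gap is much smaller. To show this we use the following inequality [11]. Let $T\subset\Re^n$ be bounded with $0\in T$, and let $w(T):=\sqrt n\,\mathbb E\sup_{v\in T}\langle v,\xi\rangle$. For Gaussian $S$ as above, with probability at least $1-2e^{-u^2}$,

$$\sup_{v\in T}\big||S^\top v|-|v|\big|\le \frac C{\sqrt d}\Big(w(T)+u\sup_{v\in T}|v|\Big). \tag{2.3}$$

**Lemma 2.1** *There is $C_0\ge1$ with the following property. If $d\ge C_0$ and $y$ is $L/(C_0p)$-flat above $\rho_*$, then with probability at least $1-3Je^{-d/C_0}$,*

$$U(y)-\ell_y(y)\le5000p^2L\rho_*^2 .$$

*Proof.* Let $\bar g:=\nabla M(y)$ and $\bar q:=y-\bar g/L$, so that $\bar g\in\partial\theta(\bar q)$. With $\theta^*$ the conjugate of $\theta$, put

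$$B(v):=\theta^*(\bar g+v)-\theta^*(\bar g)-\langle\bar q,v\rangle\ge0,\qquad v^j:=g^j-\bar g .$$

We show that $|v^j|\le2^{-j}$. This holds for $j=0$. Suppose that $|v^j|\le2r$, where $r:=2^{-j-1}\ge L\rho_*$, and let

$$E:=\{v: |v|\le r,\ B(v)\le5r^2/L\}.$$

The dual formula for $M$ reads

$$M(y+h)-M(y)-\langle\bar g,h\rangle=\max_v\Big\{\langle v,h\rangle-B(v)-\frac{|v|^2}{2L}\Big\}.$$

Take $h=\rho\xi$ with $\rho:=r\sqrt{C_0p}/L\ge\rho_*$, restrict $v$ to $E$, and take expectations. Flatness gives $\rho\,w(E)/\sqrt n\le6.5r^2/L$, that is, $w(E)\le6.5r\sqrt{d/C_0}$.

Apply (2.3) with $u=\sqrt{d/C_0}$ to $T:=E\cup(E-v^j)$. This set has radius at most $3r$, and $w(T)\le w(E)+2r$. If $C_0$ is large, then with probability at least $1-3e^{-d/C_0}$ the matrix $S$ is not discarded and the left side of (2.3) is at most $r/100$. In that case $e(v):=|S^\top v|^2-|v|^2$ satisfies $|e(v)|\le r^2/10$ on $T$.

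By (2.1) and $q^{j+1}\in\partial\theta^*(g^{j+1})$, the vector $v^{j+1}$ minimizes the convex function

$$Q(v):=B(v)+\frac{\langle v^j,v\rangle}{L}+\frac{|S^\top(v-v^j)|^2}{2L}.$$

If $|v^{j+1}|>r$, there is therefore $v$ with $|v|=r$ and $Q(v)\le Q(0)$. Then $B(v)\le(2r^2+|S^\top v^j|^2/2)/L\le5r^2/L$, so $v\in E$. But now

$$Q(v)-Q(0)=B(v)+\frac{r^2+e(v-v^j)-e(-v^j)}{2L}>0,$$

a contradiction. Thus $|g^J-g^{J-1}|\le3\cdot2^{-J}\le6L\rho_*$, and (2.2) gives the assertion. ∎

The next lemma says that a perturbation turns flatness at large scales into flatness down to the resolution $\rho_*$.

**Lemma 2.2** *Let $y$ be $\kappa$-flat above $\rho\ge\rho_*$. Then $y+\rho\xi$ is $112\kappa$-flat above $\rho_*$, except with probability at most $(2+\log_2(\rho/\rho_*))e^{-n\kappa/L}$.*

*Proof.* Take $y=0$ and let $V(x):=M(x)-M(0)-\langle\nabla M(0),x\rangle\ge0$. Replacing $M$ by $V$ does not change $D$. The functions $V_r(x):=\mathbb E\,V(x+r\xi')$, $r>0$, are convex, $L$-smooth and infinitely differentiable. Moreover $V\le V_r\le V_\rho$ for $r\le\rho$.

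Write $x=\rho\xi$. We have $\mathbb E\,V_\rho(2x)=D(0,\sqrt5\rho)\le5\kappa\rho^2$. By (1.3) and Gaussian concentration, except with probability $e^{-n\kappa/L}$,

$$V_\rho(2x)\le(\sqrt5+2)^2\kappa\rho^2\le18\kappa\rho^2. \tag{2.4}$$

If (2.4) holds and $r\ge\rho$, convexity gives

$$D(x,r)\le\tfrac12V(2x)+\tfrac12D(0,2r)\le11\kappa r^2 .$$

Now fix $r<\rho$. Let $Z$ be the set of $x$ that satisfy (2.4) and $D(x,r)>28\kappa r^2$. By convexity and Gaussian integration by parts,

$$D(x,r)\le\mathbb E\langle\nabla V(x+r\xi'),r\xi'\rangle=\frac{r^2}{n}\operatorname{tr}\nabla^2V_r(x).$$

The map $\Phi(x):=x+\nabla V_r(x)/L$ is injective. Since $1+t\ge2^t$ on $[0,1]$, we have $\det\Phi'\ge2^{28n\kappa/L}\ge e^{19n\kappa/L}$ on $Z$. Also on $Z$, by convexity and (1.3),

$$|\Phi(x)|^2-|x|^2\le\frac2L\big(V_r(2x)-V_r(x)\big)+\frac2LV_r(x)\le\frac{36\kappa\rho^2}{L}.$$

Hence the density $\pi$ of $\rho\xi$ satisfies $\pi(\Phi(x))\ge e^{-18n\kappa/L}\pi(x)$ on $Z$, and

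$$1\ge\int_Z\pi(\Phi(x))\det\Phi'(x)\,dx\ge e^{n\kappa/L}\,\mathbb P(\rho\xi\in Z).$$

Apply this to $r=\rho/2,\rho/4,\dots$ down to $\rho_*$. Monotonicity of $D$ covers the intermediate radii at the cost of a factor 4. ∎

## 3 Convex Inseparable Constraints

Until Theorem 3.1, $\theta$ is as in Section 2, $X$ is the unit ball, and $\varepsilon=1/K$ with $K\ge2$. Let $\Lambda:=\log(2pK)$ and choose an integer $1\le k\le\Lambda^{1/3}$. The parameters are

$$\kappa_t:=10^{8(k-t)}\cdot8(k+2)K\quad(0\le t\le k),\qquad \mu:=\kappa_k/4,\qquad L:=C_0p\kappa_0,$$

$$I:=\lceil C_1\Lambda\rceil,\qquad\rho_0:=0,\qquad\rho_i:=2^{i-I}/\kappa_k\quad(1\le i\le I),\qquad \hat L:=(17I)^kL,$$

$$s:=\lceil C_2\Lambda L/\mu\rceil,\qquad m:=\big\lceil C_2s(\hat L/\mu)(p^2K)^{1/k}\big\rceil,\qquad\delta:=\mu\rho_1^2 .$$

Define $\rho_*$ by $5000p^2L\rho_*^2=\delta$. We first take $C_1$ large, and then $C_2$ large. Since $\rho_1$ decreases exponentially in $I$, we can ensure that

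$$6L\rho_1^2\le\frac1{C_1K\hat L}, \tag{3.1}$$

which also gives $\rho_*\le1/(2L)$. Note that $\log(1/\rho_*)=O(\Lambda)$ and $\log m=O(\Lambda+\log C_2)$, with constants independent of $C_2$. Since $D(y,r)\le r$, every point is $\kappa_k$-flat above $\rho_I$.

Draw independent copies $\xi_1,\dots,\xi_m$ of $\xi$ and keep them fixed. For $0\le i\le I$ let

$$P_iF(y):=\frac1{2m}\sum_{j=1}^m\big(F(y+\rho_i\xi_j)+F(y-\rho_i\xi_j)\big).$$

For convex $F$, this average is an even convex function of the radius. Therefore

$$F=P_0F\le P_1F\le\dots\le P_IF,\qquad P_iF-F\le\tfrac12(P_{i+1}F-F). \tag{3.2}$$

Set $F_0:=M$ and, for $t=1,\dots,k$,

$$F_t(y):=\max_{\lambda\ge0,\ \sum\lambda_i=1}\ \sum_{i=0}^I\Big[\lambda_iP_iF_{t-1}(y)-\kappa_t\rho_i^2\Big(\lambda_i+\frac{\lambda_i^2}2\Big)\Big]. \tag{3.3}$$

The maximizer is unique. We call $i$ *active* if $\lambda_i>0$. The optimality conditions give

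$$P_jF_{t-1}(y)-P_iF_{t-1}(y)\le2\kappa_t\rho_j^2\quad\text{for active }i\text{ and all }j. \tag{3.4}$$

We shall minimize $F_k$ by an accelerated gradient method. The following procedure supplies the linear models.

**Algorithm 3.1** *Given $t$ and $y$, compute an affine minorant of $F_t$ as follows. If $t=0$, return $\ell_y$ from Algorithm 2.1. Otherwise perform three steps.*

**Parallelization.** *For each point $z=y\pm\rho_i\xi_j$ with $i\ge1$, run Algorithm 2.1 at $z$ and at all points $z\pm\rho_h\xi_l$ with $h\ge1$. Accept $z$ if $U(z)-\ell_z(z)\le\delta$ and, for every $h\ge1$,*

$$\frac1m\sum_{l=1}^m\min\Big\{\frac{U(z+\rho_h\xi_l)+U(z-\rho_h\xi_l)}2-\ell_z(z),\ 2L\rho_h^2\Big\}\le\frac{\kappa_{t-1}\rho_h^2}{20}. \tag{3.5}$$

**Recursion.** *For each $i\ge1$, consider the $2m$ points $z=y\pm\rho_i\xi_j$. If at most $2s$ of them were rejected, replace $\ell_z$ at each rejected point by the output of Algorithm 3.1 for $(t-1,z)$. In either case, let $\bar\ell_i$ be the average of the $2m$ functions $\ell_z$.*

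**Synchronization.** *In (3.3), set $\lambda_0=0$, replace $P_iF_{t-1}$ by $\bar\ell_i$, and find the maximizer $\lambda$ at $y$. Return the affine function defined by the resulting sum with this $\lambda$.* ∎

Since $M\le F_{t-1}$, the output is always a minorant of $F_t$. The analysis must show that it is nearly exact at $y$. We begin with the properties of the sample. They hold uniformly in $y$, so they apply to iterates that depend on the sample.

**Lemma 3.1** *If $n\ge s$, then with probability at least $1-e^{-\Lambda}$ the following hold for all $|y|\le2$, $1\le i\le I$ and $\kappa\in[\mu,L]$.*

*(a) $|\xi_j|\le2$ for all $j$.*

*(b) $|P_iM(y)-M(y)-D(y,\rho_i)|\le\mu\rho_i^2$.*

*(c) If $y$ is $\kappa$-flat above $\rho_i$, then for all but at most $s$ indices $j$, both points $y\pm\rho_i\xi_j$ are $450\kappa$-flat above $\rho_*$.*

*Proof.* Assertion (a) fails with probability at most $me^{-n/2}$. For the others, take a $(\mu\rho_*^2/8)$-net of the ball $|y|\le2$, with $e^{O(n\Lambda)}$ points.

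At a net point, regard $Z:=P_iM(y)-M(y)$ as a function of $(\xi_1,\dots,\xi_m)$. It is nonnegative and $(L\rho_i^2/m)$-smooth, with mean $D(y,\rho_i)\le L\rho_i^2/2$. By (1.3) and Gaussian concentration, except with probability $2e^{-C_2n\Lambda/8}$,

$$\big|\sqrt Z-\sqrt{\mathbb EZ}\big|\le\rho_i\sqrt{\frac{C_2L\Lambda}{2m}}\le\frac{\mu\rho_i}{\sqrt{2C_2L}} .$$

This gives $|Z-\mathbb EZ|\le\mu\rho_i^2/2$. Since $Z-\mathbb EZ$ is 4-Lipschitz in $y$, a union bound proves (b).

Next let $\kappa'\in[2\mu,4L]$ be a power of 2, and let $y'$ be a net point that is $\kappa'$-flat above $\rho_i$. Call $j$ exceptional if one of $y'\pm\rho_i\xi_j$ is not $112\kappa'$-flat above $\rho_*$. By Lemma 2.2, this has probability at most $O(\Lambda)e^{-2n\mu/L}$, independently for different $j$. As $n\mu/L\ge C_2\Lambda$, the probability of $s$ or more exceptions is at most

$$\big(O(m\Lambda)e^{-2n\mu/L}\big)^s\le e^{-sn\mu/L}\le e^{-C_2n\Lambda}.$$

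Take a union bound over $y'$, $i$ and $\kappa'$. Given $y$ and $\kappa$ as in (c), the nearest net point is $\kappa'$-flat above $\rho_i$ for the power of two $\kappa'\in[2\kappa,4\kappa)$. Moving back to $y$ changes $D$ by at most $\mu\rho_*^2/4$, which proves (c). ∎

In the next three lemmas we assume (a)–(c).

**Lemma 3.2** *Each $F_t$ is convex, 1-Lipschitz and $\hat L$-smooth, and $M\le F_t\le M+2/\kappa_k$.*

*Proof.* Averages and maxima preserve convexity and the Lipschitz constant. Also $0\le F_t-F_{t-1}\le\max_\rho(2\rho-\kappa_t\rho^2)=1/\kappa_t$, and these bounds sum to at most $2/\kappa_k$.

Suppose that $F_{t-1}$ is $L'$-smooth, and put $A_i:=P_iF_{t-1}-F_{t-1}\ge0$. If $i\ge1$ is active at a point, then $A_i\le8\kappa_t\rho_i^2$ there. For $i<I$ this follows from (3.2) and (3.4) with $j=i+1$. For $i=I$ it follows from $A_I\le2\rho_I$. By (1.3), if $i$ is active at $y$ or at $y+h$, then

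$$(A_i(y+h)-A_i(y))^2\le(16+o(1))L'\kappa_t\rho_i^2|h|^2 \tag{3.6}$$

as $h\to0$, uniformly in $y$.

Let $\lambda$ and $\lambda'$ be the maximizers at $y$ and $y+h$. Let $\phi$ be the sum in (3.3) with $\lambda$ frozen. It is $L'$-smooth, and $\phi(y)=F_t(y)$. Strong concavity in $\lambda_1,\dots,\lambda_I$ gives

$$F_t(y+h)\le\phi(y+h)+\sum_{i\ge1}\Big[(\lambda_i'-\lambda_i)\big(A_i(y+h)-A_i(y)\big)-\frac{\kappa_t\rho_i^2}{2}(\lambda_i'-\lambda_i)^2\Big].$$

A term vanishes unless $i$ is active at one of the two points. By (3.6), each term is thus at most $(8+o(1))L'|h|^2$. Hence

$$F_t(y+h)+F_t(y-h)-2F_t(y)\le17IL'|h|^2$$

for all $y$ and all sufficiently small $h$. Being convex, $F_t$ is $17IL'$-smooth, and the assertion follows by induction. ∎

Let $X_t$ be the ball of radius $1+2(k-t)\rho_I$ about the origin. Then $X_k=X$, and $y\in X_t$ implies $y\pm\rho_i\xi_j\in X_{t-1}$. The next lemma shows that the recursion can stop at flat points, and that every active radius produces mostly flat points.

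**Lemma 3.3** *Let $y\in X_t$.*

*(i) If $y$ is $(\kappa_t/4)$-flat above $\rho_1$, then $F_t(y)=M(y)$.*

*(ii) If $t\ge1$ and $i$ is active at $y$ in (3.3), then $y$ is $80\kappa_t$-flat above $\rho_{\max\{i,1\}}$.*

*Proof.* Assertion (i) is trivial for $t=0$. Assume it for $t-1$. We claim that for $j\ge1$,

$$y\text{ is }80\kappa_t\text{-flat above }\rho_j\ \Longrightarrow\ P_jF_{t-1}(y)\le P_jM(y)+\mu\rho_j^2. \tag{3.7}$$

Indeed, $450\cdot80\kappa_t\le\kappa_{t-1}/4$. By (c) and the induction hypothesis, $F_{t-1}-M$ vanishes at all but $2s$ of the $2m$ points being averaged. This function is nonnegative and $\hat L$-smooth, and each remaining point is within $4\rho_j$ of one of its zeros. By (1.3) its value there is at most $8\hat L\rho_j^2$. Since $8\hat Ls/m\le\mu$, the claim follows.

If $y$ is as in (i), then $F_{t-1}(y)=M(y)$. By (3.7) and (b),

$$P_jF_{t-1}(y)-F_{t-1}(y)\le(\kappa_t/4+2\mu)\rho_j^2\le\kappa_t\rho_j^2$$

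for all $j\ge1$. So $\lambda_0=1$ is optimal in (3.3), which proves (i).

For (ii), we show by downward induction that

$$D(y,\rho_j)\le5\kappa_t\rho_j^2\quad\text{for }\max\{i,1\}<j\le I. \tag{3.8}$$

This holds for $j=I$. If it holds for all indices greater than $j$, then $y$ is $80\kappa_t$-flat above $\rho_{j-1}$, by monotonicity of $D$. At the point $y$ we then have

$$\begin{aligned}2\kappa_t\rho_j^2&\ge P_jF_{t-1}-P_{j-1}F_{t-1}&&\text{[by (3.4), (3.2) and }i\le j-1]\\&\ge P_jM-P_{j-1}M-\mu\rho_j^2/4&&\text{[by (3.7)]}\\&\ge\tfrac12(P_jM-M)-\mu\rho_j^2/4&&\text{[by (3.2)].}\end{aligned}$$

By (b), $D(y,\rho_j)\le(4\kappa_t+3\mu/2)\rho_j^2\le5\kappa_t\rho_j^2$. This proves (3.8), and (ii) follows by monotonicity of $D$. ∎

Say that a run of Algorithm 2.1 *fails* if it starts at a point $z$ that is $\kappa_0$-flat above $\rho_*$ and ends with $U(z)-\ell_z(z)>\delta$.

**Lemma 3.4** *For $t=k$ and $y\in X$, Algorithm 3.1 makes at most $7m^2I^2(2sI)^k$ runs of Algorithm 2.1. If none fails, its output $\ell\le F_k$ satisfies*

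$$F_k(y)-\ell(y)\le e:=\Big(\frac1{C_1}+\frac{512}{C_2}\Big)\frac1{K\hat L}.$$

*Proof.* The number of runs satisfies $N_0=1$ and $N_t\le2mI(1+2mI)+2sIN_{t-1}$. This gives the first assertion. For the second, we establish two properties of the test at level $t$.

*If $z$ is accepted, then $F_{t-1}(z)-\ell_z(z)\le\delta$.* Both entries of the minimum in (3.5) bound $\frac12(M(z+\rho_h\xi_l)+M(z-\rho_h\xi_l))-M(z)$ from above. By (b), $D(z,\rho_h)\le\kappa_{t-1}\rho_h^2/16$ for every $h\ge1$. So $z$ is $(\kappa_{t-1}/4)$-flat above $\rho_1$, and Lemma 3.3(i) gives $F_{t-1}(z)=M(z)\le U(z)$.

*If $z$ is $36000\kappa_t$-flat above $\rho_*$, then it is accepted.* We have $450\cdot36000\kappa_t\le\kappa_0$. Thus the run at $z$ has gap at most $\delta$. By (c), so do both runs at $z\pm\rho_h\xi_l$ for all but $s$ indices $l$. The left side of (3.5) is therefore at most

$$P_hM(z)-M(z)+2\delta+2L\rho_h^2s/m\le(36000\kappa_t+4\mu)\rho_h^2\le\kappa_{t-1}\rho_h^2/20 .$$

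Let $e_t$ be the worst error of the algorithm on $X_t$ when no run fails. By (2.2), $e_0\le512p^2/L$. For $t\ge1$, take the maximizer of (3.3) at $y$ and move the weight $\lambda_0$ to index 1. By (3.2), this loses at most $\frac32\kappa_t\rho_1^2$.

Let $i$ be any index that now has positive weight. By Lemma 3.3(ii), (c) and the second property, at most $2s$ points at radius $\rho_i$ are rejected. The recursion is thus carried out, and the first property gives

$$P_iF_{t-1}(y)-\bar\ell_i(y)\le\delta+(s/m)e_{t-1}.$$

The synchronization step does at least as well as these weights. Hence $e_t\le3L\rho_1^2+(s/m)e_{t-1}$, and

$$e_k\le6L\rho_1^2+(s/m)^k\,512p^2/L .$$

It remains to use (3.1) and $(s/m)^k\le\mu/(C_2\hat Lp^2K)$. ∎

We can now prove the main result.

**Theorem 3.1** *Let $X$ be the ball of radius $R$ about $x^0$. Let $\theta:\Re^n\to\Re$ be convex, and $G$-Lipschitz on the concentric ball of radius $2R$. Let $1\le d\le n$, $p=n/d$, $K=GR/\varepsilon\ge2$ and $\Lambda=\log(2pK)$. For every integer $1\le k\le\Lambda^{1/3}$, there is a randomized method that solves at most*

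$$K^{1+2/k}\,(2^kp\Lambda)^{Ck} \tag{3.9}$$

*subproblems $(P)$ and, with probability at least $1-1/(pK)$, returns $\bar x\in X$ with $\theta(\bar x)\le\min_X\theta+\varepsilon$. For fixed $p$, the choice $k=\lfloor\Lambda^{1/3}\rfloor$ gives (1.2).*

*Proof.* Normalize so that $x^0=0$ and $G=R=1$. If $n<s$, the center-of-gravity method [13] needs only $O(s\log K)$ subgradient evaluations, which is within (3.9). So let $n\ge s$, and suppose first that $\theta$ is 1-Lipschitz everywhere.

We use the following result of [5]. Suppose that $F$ is convex and that a query at $y\in X$ returns an affine $\ell$ with

$$0\le F(x)-\ell(x)\le\hat L|x-y|^2+2e\quad\text{for all }x\in X. \tag{3.10}$$

Then $T$ queries of the fast gradient method, all in $X$, minimize $F$ over $X$ with error $O(\hat L/T^2+Te)$.

Apply this to $F=F_k$, answering queries by Algorithm 3.1. Inequality (3.10) follows from Lemmas 3.2 and 3.4, with (1.3) applied to $F_k-\ell$. Take $T$ to be a large constant multiple of $\sqrt{K\hat L}$. Since $\hat L\ge K$ and $C_1,C_2$ are large, the error is at most $1/(2K)$. Consequently

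$$\theta(\bar x)\le F_k(\bar x)+\frac1{2L}\le\min_X\theta+\frac2{\kappa_k}+\frac1{2L}+\frac1{2K}\le\min_X\theta+\frac1K .$$

The number of subproblems is at most $7TJm^2I^2(2sI)^k$. Substituting the parameters gives (3.9).

The logarithm of this number is $O(k(\Lambda+\log C_2))$, while $d/C_0\ge s/(C_0p)\ge10^{8k}C_2\Lambda$. Each run of Algorithm 2.1 uses fresh matrices, so by Lemma 2.1 the probability that some run fails is at most $e^{-\Lambda}$. With Lemma 3.1, the total failure probability is at most $2e^{-\Lambda}=1/(pK)$.

In general, apply the above to $\tilde\theta(x):=\inf_u\{\theta(u)+|x-u|\}$. This function is convex and 1-Lipschitz, and equals $\theta$ for $|x|<2$. Under (a), every subproblem solution has norm at most $1+2(k+1)\rho_I+33p/L<2$. The subproblems for $\theta$ and $\tilde\theta$ thus have the same solutions and multipliers. ∎

**Corollary 3.1** *In (1.1), let $f$ and $c$ be convex with Lipschitz constants $G_f$ and $G_c$. Suppose that $c(x^0)=-\beta<0$ and that a solution, of value $f^*$, lies within $R$ of $x^0$. Set $\sigma:=G_fR/\beta$ and suppose that $K:=(G_f+\sigma G_c)R/\varepsilon\ge2$. Then the number of subproblems in (3.9) suffices to find a feasible $x$ that satisfies $f(x)\le f^*+\varepsilon$ with probability at least $1-1/(pK)$.*

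*Proof.* Theorem 3.1 gives $\theta(\bar x)\le f^*+\varepsilon$. Put $v:=c^+(\bar x)$ and $x:=(\beta\bar x+vx^0)/(\beta+v)$. By convexity $c(x)\le0$, and

$$f(x)-f^*\le\frac{\beta(f(\bar x)-f^*)+vG_fR}{\beta+v}=\frac{\beta(\theta(\bar x)-f^*)}{\beta+v}\le\varepsilon .$$
∎

## 4 Nonconvex Inseparable Constraints

A function is *$\omega$-weakly convex* if it becomes convex when $\frac\omega2|\cdot|^2$ is added. Finite-valued suprema of $\omega$-smooth functions have this property. We combine Theorem 3.1 with the proximal outer iteration of [3]. The constraint qualification below is of the kind used in [4].

**Theorem 4.1** *Let $f$ and $c$ be weakly convex. Suppose that $\theta=f+\sigma c^+$ is $\omega$-weakly convex and $G$-Lipschitz, with $\theta(x^0)-\inf\theta\le\Delta$. Fix $p$, let $0<\varepsilon\le G$, and put $H:=1+\lceil16\omega\Delta/\varepsilon^2\rceil$. Then*

$$O(H\log(4H))\,(G/\varepsilon)^{1+o(1)}$$

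*convex subproblems in $d$ variables give, with probability at least $3/4$, a point within $\varepsilon/(2\omega)$ of some $\hat x$ with $\operatorname{dist}(0,\partial\theta(\hat x))\le\varepsilon$.*

*Suppose also that $f$ is $G_f$-Lipschitz and that $\operatorname{dist}(0,\partial c(x))>(G_f+\varepsilon)/\sigma$ whenever $c(x)>0$. Then $\hat x$ is feasible, and there is $\lambda\in[0,\sigma]$ with $\lambda c(\hat x)=0$ and $\operatorname{dist}(0,\partial f(\hat x)+\lambda\partial c(\hat x))\le\varepsilon$.*

*Proof.* At the current point $x$, the function $\theta_x:=\theta+\omega|\cdot-x|^2$ is $\omega$-strongly convex. Its minimizer $\hat x$ satisfies $2\omega(x-\hat x)\in\partial\theta(\hat x)$. Let $R:=\varepsilon/(2\omega)$. If $|x-\hat x|\le R$, then $x$ has the required property. Otherwise, moving a distance $R$ towards $\hat x$ lowers $\theta_x$ by at least $\omega R^2/2$.

Apply Theorem 3.1 to $\theta_x$ on the ball of radius $R$ about $x$, with accuracy $\omega R^2/4$. The Lipschitz constant on the doubled ball is at most $3G$, so we may take $K=24G/\varepsilon$. Make $\lceil\log_2(4H)\rceil$ independent attempts. If one lowers $\theta$ by $\omega R^2/4=\varepsilon^2/(16\omega)$, move there, and otherwise stop. There are at most $H$ such iterations. Each stops wrongly with probability at most $1/(4H)$.

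The last assertion follows from the subdifferential rules for sums and maxima of weakly convex functions. In particular, $c(\hat x)>0$ would force every element of $\partial\theta(\hat x)$ to have norm greater than $\varepsilon$. ∎

For general weakly convex Lipschitz functions in high dimension, subgradient methods need order $\varepsilon^{-4}$ rounds, even in parallel [20].

## 5 Lower Bounds

We allow more general subproblems than $(P)$. In each round a method submits $N$ proper closed convex functions $\psi$, bounded below and chosen from its random seed and earlier replies. For each, it receives a minimizer $q$ of $\theta+\psi$, the value $\theta(q)$, and some $g\in\partial\theta(q)\cap(-\partial\psi(q))$. It must work with any valid replies.

The construction combines Nemirovski's function [12] with a term modeled on the "wall" of [2].

**Theorem 5.1** *There is $C$ such that the following holds for $K=GR/\varepsilon\ge C$. Suppose that a method finds $x$ with $\theta(x)\le\min_X\theta+\varepsilon$, with probability at least $1/2$, for every coercive convex $G$-Lipschitz $\theta$.*

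*(i) If each $\operatorname{dom}\psi$ has dimension at most $n/2$ and $n\ge CK^8\log(NK)$, then it needs at least $K/C$ rounds.*

*(ii) Let the variables be split into $p\ge2$ fixed blocks, each of size at least $CNpK^{10}$. If each $\operatorname{dom}\psi$ lies in a translate of the span of one block and $p$ further directions, then it needs at least $K^2/C$ rounds.*

*Proof.* Take $G=2$, $R=1$, $x^0=0$, $\nu:=\lfloor K^2/100\rfloor$ and $\gamma:=\nu^{-3/2}$.

For (i), let $v_1,\dots,v_\nu$ be a uniformly random orthonormal system. Let $\tau$ be a small constant multiple of $\gamma/\sqrt\nu$, and put

$$j:=\lfloor32\sqrt\nu\rfloor+1,\qquad W_t(x):=\max\{\langle u,x\rangle:|u|\le1,\ |\langle u,v_i\rangle|\le\tau\text{ for }i\le t\}.$$

For (ii), let the $v_i$ be distinct random coordinate vectors, taken alternately from the first two blocks. Put $\tau:=\gamma/3$, $j:=3$ and $W_t:=0$. In both cases define

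$$H_t(x):=\max\Big\{\max_{i\le t}(\langle v_i,x\rangle-i\gamma),\ -t\gamma,\ \tfrac12W_t(x)-2\nu\gamma,\ |x|-2\Big\},\qquad\theta_t:=H_t+W_t,$$

and let $\theta:=\theta_\nu$.

Consider a run of at most $\nu/(2j)$ rounds in which round $r$ is answered, by a fixed measurable rule, for $\theta_{rj}$ instead of $\theta$. Call a vector $w$ determined by the seed and $v_1,\dots,v_t$ *generic* if $|\langle v_i,w\rangle|\le\tau|w|$ for all $i>t$. We use a bounded number of such vectors per query. Under the dimension assumptions, all are generic with probability at least $0.9$. This follows from spherical concentration in (i). In (ii) it holds because at most $\tau^{-2}$ coordinates of $w$ exceed $\tau|w|$ in absolute value.

*Validity of replies.* Suppose that a reply for $\theta_t$ has $H_t(q)>-t\gamma$. Its subgradient uses at most two maximizers in the definition of $W_t(q)$. These are generic, so they are also maximizers for $W_\nu(q)$. Since $q$ is generic, $\langle v_i,q\rangle-i\gamma\le\max\{-t\gamma,|q|-2\}$ for $i>t$. The reply is therefore valid for $\theta$.

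Now let $\psi$ be determined by $v_1,\dots,v_t$, and let $q$ be the reply for $\theta_{t'}$, where $t':=t+j$. We must exclude $H_{t'}(q)=-t'\gamma$. This equality would imply

$$|q|\le2,\qquad W_{t'}(q)\le4\nu\gamma,\qquad\langle v_i,q\rangle\le-(t'-i)\gamma\quad(t<i\le t'). \tag{5.1}$$

*Case (ii).* Outside the free block, $\operatorname{dom}\psi$ projects into a linear space of dimension at most $p+1$. At most $(p+1)/\tau^2$ coordinate vectors have a projection onto that space longer than $\tau$. With probability at least $0.9$, for every query, neither $v_{t+1}$ nor $v_{t+2}$ is among them. One of these two vectors lies outside the free block, so its inner product with $q$ is at least $-2\tau>-\gamma$. This contradicts (5.1).

*Case (i).* Let $\Pi_t$ be the projection onto $\{v_1,\dots,v_t\}^\perp$. Then

$$|\Pi_tx|\le W_t(x)\le|\Pi_tx|+\tau\sqrt\nu|x| .$$

Put $a:=|\Pi_tq|$, $a':=|\Pi_{t'}q|$ and $\alpha^2:=a^2-a'^2$. By (5.1), $a'\le4\nu\gamma$ and $\alpha^2\ge j^3\gamma^2/8$.

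Let $q^0$ minimize $\theta_t+\psi$. Choose $u^0\in\partial W_t(q^0)$ such that $q^0$ also minimizes $H_t+\langle u^0,\cdot\rangle+\psi$. Genericity gives $\theta_{t'}(q^0)\le\theta_t(q^0)$. The optimality of $q$ and $q^0$ then yields $\theta_{t'}(q)\le H_t(q)+\langle u^0,q\rangle$, so

$$W_{t'}(q)-\langle u^0,q\rangle\le j\gamma+\tfrac12\big(W_t(q)-W_{t'}(q)\big). \tag{5.2}$$

Let $\hat u$ be the unit vector along $\Pi_tu^0$, or a fixed unit vector in the range of $\Pi_t$ if $\Pi_tu^0=0$. Write $\Pi_tq=\zeta\hat u+z$ with $z\perp\hat u$. Then (5.2) gives

$$(a-|\zeta|)-\tfrac32(a-a')\le j\gamma+3\tau\sqrt\nu\le2j\gamma. \tag{5.3}$$

The vector $z$ lies in a subspace of dimension at most $n/2+1$ determined by $v_1,\dots,v_t$. On that subspace, the projection onto $\operatorname{span}(v_{t+1},\dots,v_{t'})$ has norm at most $3/4$, except with probability exponentially small in $n$. This follows from spherical concentration and a net of the unit sphere of $\Re^j$, since $3/4>1/\sqrt2$. As $\hat u$ is generic, $\alpha\le\frac34|z|+2\tau\sqrt\nu$, and hence $|z|^2\ge\frac74\alpha^2$.

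The function $h\mapsto a-\sqrt{a^2-h}$ is convex and vanishes at 0, so $a-|\zeta|\ge\frac74(a-a')$. By (5.3), $a-a'\le8j\gamma$. Therefore

$$j^3\gamma^2/8\le\alpha^2=(a-a')(a+a')\le128j\nu\gamma^2,$$

which contradicts $j>32\sqrt\nu$.

*Conclusion.* With probability greater than $1/2$, all replies are valid for $\theta$ and the output $x$ is generic for some $t\le\nu/2$. Then $\theta(x)\ge-(\nu/2+2)\gamma$. At the unit vector $x^*:=-\nu^{-1/2}\sum_iv_i$ we have $\theta(x^*)\le-(\nu-1)\gamma$. The difference is at least $1/(4\sqrt\nu)>\varepsilon$. Averaging over the $v_i$ gives a fixed instance on which the method fails with probability greater than $1/2$. ∎

Case (ii) covers both the parallelization and the synchronization steps of PVD applied to $\theta$, with any secondary directions computed from earlier replies.

## 6 Concluding remarks

For Lipschitz convex minimization by subproblems in a fixed fraction, at most one half, of the variables, the best dimension-free exponent of $1/\varepsilon$ is 1. Random variable transformations attain it, also under inseparable convex constraints with a Slater point. Distribution of fixed blocks cannot improve on the exponent 2 of the subgradient method.

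The constants in our method are far too large for computation, and we make no practical claim for it. We do not know whether the factor $\exp(O(\log^{2/3}K))$ can be removed, what the optimal dependence on $p$ is, or whether the exponent 3 in Theorem 4.1 is optimal.
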